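# A Biased-Coin Proof of the Pollard–Haussler Uniform Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the uniform convergence theorem behind Haussler's decision theoretic generalization of PAC learning. For a permissible class of functions into $[0,M]$ and $m$ independent, identically distributed examples, this theorem bounds the probability that some empirical mean is more than $\alpha$ from its true mean in the relative metric $d_\nu$. The bound is in terms of an expected $L^1$ covering number at radius $\alpha\nu/8$.

Our proof tosses a biased coin for each example to decide whether to keep it or draw it again. The deviation to be bounded then becomes a conditional expectation, and the result follows from convexity and Markov's inequality. Under the original hypotheses, the leading constant improves from $4$ to $2$, and the exponent from $\alpha^2\nu m/16M$ to $3\alpha^2\nu m/4M$.

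## 1 Introduction

A learner that minimizes empirical loss needs its loss estimates to be accurate for all hypotheses at once. Haussler [4] based his sample size bounds for general loss functions on one inequality of this kind, which he attributes to Pollard (see [13]). Its classical proof has several stages:

1. True means are replaced by averages over a second sample, using Chebyshev's inequality.
2. Examples are exchanged at random between the two samples.
3. The class is replaced by a finite cover, and the effect on a ratio is estimated.
4. Hoeffding's inequality is applied to each member of the cover.
5. The resulting bound on $2m$ points is converted to one on $m$ points.

The purpose of this paper is to replace these stages with one resampling identity and a four-line lemma.

### 1.1 The theorem

Let $\mathbf F$ be a nonempty class of functions from a set $S$ into $[0,M]$. Let $\bar\xi=(\xi_1,\dots,\xi_m)$ be drawn independently from a distribution $P$ on $S$. Write $\mathbf E(f)$ for the mean of $f$, and put

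$$\widehat{\mathbf E}_{\bar\xi}(f)=\frac1m\sum_{i=1}^m f(\xi_i),\qquad \mathbf F_{|\bar\xi}=\{(f(\xi_1),\dots,f(\xi_m)):f\in\mathbf F\}.$$

An *$\epsilon$-cover* of a bounded set $V\subset\Re^m$ is a finite set $C\subset\Re^m$ such that each $\bar v\in V$ satisfies $\frac1m\sum_i|v_i-c_i|\le\epsilon$ for some $\bar c\in C$. The least size of an $\epsilon$-cover is $\mathcal N(\epsilon,V)$.

For $\nu>0$ and $r,s\ge0$, let $d_\nu(r,s)=|r-s|/(\nu+r+s)$. The event we wish to control is

$$B=\left\{\exists f\in\mathbf F:\ d_\nu\big(\widehat{\mathbf E}_{\bar\xi}(f),\mathbf E(f)\big)>\alpha\right\}.$$

As in [4], we assume that $\mathbf F$ is *permissible*. This is a measurability condition, recalled in the appendix, which holds for every countable class of measurable functions.

**Theorem 1** *(Pollard, Haussler; Theorem 2 of [4]) Let $\mathbf F$ be a permissible class of functions into $[0,M]$. For all $P$, $m\ge1$, $\nu>0$ and $0<\alpha<1$,*

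$$\mathbf{Pr}(B)\le4\,\mathbf E\big(\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\xi})\big)\,e^{-\alpha^2\nu m/16M}.$$

### 1.2 Summary and discussion of results

We prove the following stronger statement.

**Theorem 2** *Under the hypotheses of Theorem 1, for every $0<\epsilon\le\alpha\nu/2$,*

$$\mathbf{Pr}(B)\le2\,\mathbf E\big(\mathcal N(\epsilon,\mathbf F_{|\bar\xi})\big)\,e^{-\alpha(\alpha\nu-2\epsilon)m/M}.$$

At $\epsilon=\alpha\nu/8$ the exponential factor is $e^{-3\alpha^2\nu m/4M}$, so Theorem 1 follows at once. For finite $\mathbf F$, letting $\epsilon\to0$ gives $2|\mathbf F|e^{-\alpha^2\nu m/M}$. This is exactly the bound that Haussler derives separately for finite classes from Bernstein's inequality.

Under the same hypotheses we also obtain a bound on absolute deviations and a version with covering numbers on $2m$ points. Finally, we show that the limit $\alpha\nu/2$ on the radius cannot be raised to $c\alpha\nu$ for any constant $c>1/2$.

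### 1.3 Methods and earlier work

The use of a second sample goes back to Vapnik and Chervonenkis [16]. A textbook proof of a Pollard-type relative bound appears in [3, Chapter 11], and Bartlett and Lugosi [2] give a related inequality. Two later lines of work are closer to ours.

The first studies *shifted* empirical processes [17, 7] by means of *offset* Rademacher sums [10]. Zhivotovskiy and Hanneke [19] connect the two and combine them with covers for binary classes. Yang, Sun and Roy [18] bound the exponential moments of such sums.

The second symmetrizes a convex function of the supremum using Jensen's inequality, which avoids stage 1 above. See Panchenko [11], Lecué and Rigollet [8], and Kanade, Rebeschini and Vaškevičius [6]. Recently Portier [14] used this approach to give elementary proofs of relative deviation bounds in terms of shatter coefficients on $2m$ points. Li, Han and Jun [9, Lemma 21] use it with covers to prove a uniform Bernstein inequality.

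The shortest proof of Theorem 1 that we can assemble from these methods is the natural one to compare with ours. With $M=1$, a second sample $\bar\xi'$ and fair signs $\tau_i$, one tail is handled by

$$\begin{aligned}
\mathbf E\sup_f e^{\alpha\sum_i[(1-\alpha)f(\xi_i)-(1+\alpha)\mathbf E(f)]}
&\le\mathbf E\sup_f e^{\alpha\sum_i[(1-\alpha)f(\xi_i)-(1+\alpha)f(\xi_i')]}\\
&=\mathbf E\sup_f e^{\alpha\sum_i[(\tau_i-\alpha)f(\xi_i)+(-\tau_i-\alpha)f(\xi_i')]}\\
&\le\mathbf E\sup_f e^{2\alpha\sum_i(\tau_i-\alpha)f(\xi_i)}\\
&\le e^{2\alpha(1+\alpha)\epsilon m}\,\mathbf E\big(\mathcal N(\epsilon,\mathbf F_{|\bar\xi})\big),
\end{aligned}$$

followed by Markov's inequality. The steps are Jensen's inequality, random exchanges, Cauchy–Schwarz, and a cover combined with the sub-Gaussian estimate $\cosh u\le e^{u^2/2}$. The scale of the exponent must be tuned so that the offset cancels the sub-Gaussian term.

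Our proof moves the shift into the distribution of the signs, and lets the signs select a single sample of size $m$. The first three steps above then collapse into one application of Jensen's inequality. There are no two halves to separate, no offset, no sub-Gaussian estimate and no exponent to tune. The factor $1+\alpha$ in the covering error also disappears. We still use fresh examples, but only as replacements.

The individual ingredients are old. Selecting one example from each of $m$ pairs is implicit in the exchange argument, and explicit, with fair coins, in Steinke and Zakynthinou [15]. The identity $p(q/p)+q(p/q)=1$, for $p+q=1$, is de Moivre's device for the gambler's ruin problem. Passing from $\{0,1\}$ to $[0,1]$ by convexity is as in Hoeffding [5]. What we have not seen elsewhere is the biased selection leading to identity (3) below, and its use to prove this theorem.

### 1.4 Organization of the paper

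Section 2 contains the whole proof of Theorem 2, and hence of Theorem 1. Section 3 gives the further results, and section 4 concludes. Measurability is treated in the appendix.

### 1.5 Notational conventions

Given $0<p<q$ with $p+q=1$, we put $\rho=q/p>1$. By *$p$-biased signs* we mean independent random variables $\bar\sigma=(\sigma_1,\dots,\sigma_m)$, each equal to $+1$ with probability $p$ and to $-1$ with probability $q$. We write $\bar\sigma\cdot\bar v=\sum_i\sigma_iv_i$.

Dividing the functions, $\nu$ and $\epsilon$ by $M$ changes neither $B$ nor the covering numbers. We therefore take $M=1$ in all proofs.

## 2 Uniform estimates of means

### 2.1 The case of a fixed sample

**Lemma 1** *If $V\subset[0,1]^m$ is nonempty and $\bar\sigma$ consists of $p$-biased signs, then for every $\epsilon>0$,*

$$\mathbf E\Big(\sup_{\bar v\in V}\rho^{\bar\sigma\cdot\bar v}\Big)\le\rho^{\epsilon m}\,\mathcal N(\epsilon,V).$$

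Proof. The function $u\mapsto\mathbf E(\rho^{\sigma_iu})=p\rho^u+q\rho^{-u}$ is convex and equals $1$ at $u=0$ and $u=1$, so it is at most $1$ on $[0,1]$. By independence, $\mathbf E(\rho^{\bar\sigma\cdot\bar c})\le1$ for every $\bar c\in[0,1]^m$.

Take a smallest $\epsilon$-cover $C$ of $V$. Clipping its coordinates to $[0,1]$ increases no distance to a point of $V$, so we may assume $C\subset[0,1]^m$. Each $\bar v\in V$ satisfies $\bar\sigma\cdot\bar v\le\bar\sigma\cdot\bar c+\epsilon m$ for some $\bar c\in C$. Hence the supremum is at most $\rho^{\epsilon m}\sum_{\bar c\in C}\rho^{\bar\sigma\cdot\bar c}$. Now take expectations. □

### 2.2 The general case

Proof of Theorem 2. Let $p=(1-\alpha)/2$ and $q=(1+\alpha)/2$. Clearing the denominator shows that

$$d_\nu(r,s)>\alpha\quad\Longleftrightarrow\quad pr-qs>\frac{\alpha\nu}2\ \text{ or }\ ps-qr>\frac{\alpha\nu}2.\tag{1}$$

With $r=\widehat{\mathbf E}_{\bar\xi}(f)$ and $s=\mathbf E(f)$, let $B_+$ be the event that the first alternative holds for some $f\in\mathbf F$. Let $B_-$ be the corresponding event for the second, so that $B=B_+\cup B_-$.

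Toss $p$-biased signs $\bar\sigma$, independently of $\bar\xi$. Form $\bar\zeta$ by keeping $\xi_i$ when $\sigma_i=+1$, and replacing it with a fresh independent draw from $P$ when $\sigma_i=-1$. Whatever the signs are, $\bar\zeta$ has distribution $P^m$. Thus $\bar\zeta$ is distributed like $\bar\xi$ and is independent of $\bar\sigma$. Applying Lemma 1 with $\bar\zeta$ held fixed, we see that

$$W=\sup_{f\in\mathbf F}\rho^{\sum_i\sigma_if(\zeta_i)}\quad\text{satisfies}\quad\mathbf E(W)\le\rho^{\epsilon m}\,\mathbf E\big(\mathcal N(\epsilon,\mathbf F_{|\bar\xi})\big).\tag{2}$$

Now hold $\bar\xi$ fixed instead. Each example is kept with probability $p$ and redrawn with probability $q$, so for every $f$,

$$\mathbf E\Big(\sum_i\sigma_if(\zeta_i)\ \Big|\ \bar\xi\Big)=m\big(p\,\widehat{\mathbf E}_{\bar\xi}(f)-q\,\mathbf E(f)\big).\tag{3}$$

On $B_+$ the right side exceeds $\alpha\nu m/2$ for some $f$. Jensen's inequality, applied to that $f$, gives $\mathbf E(W\mid\bar\xi)\ge\rho^{\alpha\nu m/2}$ on $B_+$. By Markov's inequality and (2),

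$$\mathbf{Pr}(B_+)\le\mathbf E\big(\mathcal N(\epsilon,\mathbf F_{|\bar\xi})\big)\,\rho^{-(\alpha\nu/2-\epsilon)m}.$$

For $B_-$, keep $\xi_i$ when $\sigma_i=-1$ and redraw it when $\sigma_i=+1$. Then (2) is unchanged, and the right side of (3) becomes $m\big(p\,\mathbf E(f)-q\,\widehat{\mathbf E}_{\bar\xi}(f)\big)$. So the same bound holds. Adding the two bounds and using $\ln\rho=\ln\frac{1+\alpha}{1-\alpha}\ge2\alpha$ completes the proof. □

## 3 Some further results

Nothing in this section is needed for Theorems 1 and 2.

### 3.1 Absolute deviations

**Corollary 1** *Let $\mathbf F$ be a permissible class of functions into $[0,M]$. For $0<t\le M$ and $0<\epsilon<t/2$,*

$$\mathbf{Pr}\Big(\exists f\in\mathbf F:\big|\widehat{\mathbf E}_{\bar\xi}(f)-\mathbf E(f)\big|>t\Big)\le2\,\mathbf E\big(\mathcal N(\epsilon,\mathbf F_{|\bar\xi})\big)\,e^{-(t-2\epsilon)^2m/8M^2}.$$

Proof. Put $\alpha=(t-2\epsilon)/4$ and choose $\nu$ so that $\alpha\nu=(t+2\epsilon)/2$. For $r,s\in[0,1]$ we have $\alpha(\nu+r+s)\le t$, so $|r-s|>t$ implies $d_\nu(r,s)>\alpha$. Now apply Theorem 2, noting that $\alpha\nu-2\epsilon=(t-2\epsilon)/2>0$. □

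Taking $\epsilon=t/16$ gives Corollary 1 of [4] with better constants.

### 3.2 Covering numbers on $2m$ points

For his pseudo dimension bounds, Haussler uses a variant of Theorem 1 in which the cover is taken on $2m$ points. The same resampling proves it, with the constants he uses there. As in the journal version of [4], we include a minimum inside the expectation, which limits the effect of rare samples with large covering numbers.

The minimum costs one extra tool, Cantelli's inequality: a random variable $T$ with variance at most $v>0$ satisfies $T\ge\mathbf E(T)-\sqrt v$ with probability at least $1/2$.

**Theorem 3** *(Haussler) Under the hypotheses of Theorem 1, if $\bar\omega$ has distribution $P^{2m}$, then*

$$\mathbf{Pr}(B)\le2\,\mathbf E\Big(\min\big\{1,\ 2\,\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\omega})\,e^{-\alpha^2\nu m/8M}\big\}\Big).$$

Proof. Let $x=\alpha^2\nu m$. If $x\le4$ the right side equals $2$, so assume $x>4$. This time take $p=(1-\alpha/2)/2$, so that $\ln\rho\ge\alpha$.

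Using one set of signs and one fresh sample, form both resampled sequences of section 2.2. The sequence $\bar\zeta^+$ keeps the examples with sign $+1$, and $\bar\zeta^-$ keeps those with sign $-1$. Whatever the signs are, $\bar\omega=(\bar\zeta^+,\bar\zeta^-)$ has distribution $P^{2m}$, so it is independent of $\bar\sigma$. Let $A$ be the event that

$$\sum_i\sigma_if(\zeta_i)>\frac{x-1}{2\alpha}\quad\text{for some }f\in\mathbf F\text{ and some }\bar\zeta\in\{\bar\zeta^+,\bar\zeta^-\}.$$

Fix $\bar\xi\in B$ and a function $f$ witnessing this. Let $a>b$ be the two numbers $\widehat{\mathbf E}_{\bar\xi}(f)$ and $\mathbf E(f)$, in decreasing order, and put $v=m(a+b)/2$. For the appropriate choice of $\bar\zeta$, the sum $T=\sum_i\sigma_if(\zeta_i)$ has conditional mean

$$m(pa-qb)=\frac m2\Big(a-b-\frac\alpha2(a+b)\Big)>\frac{x}{2\alpha}+\frac{\alpha v}2.$$

Its terms are conditionally independent and $f^2\le f$, so its conditional variance is at most $m(pa+qb)\le v$. Since $\alpha v/2-\sqrt v\ge-1/(2\alpha)$, Cantelli's inequality gives $\mathbf{Pr}(A\mid\bar\xi)\ge1/2$. Hence $\mathbf{Pr}(B)\le2\,\mathbf{Pr}(A)$.

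Now fix $\bar\omega$ and let $N=\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\omega})$. An $(\alpha\nu/8)$-cover on all $2m$ points restricts to an $(\alpha\nu/4)$-cover on each half. Lemma 1 and Markov's inequality, applied to each half, give

$$\mathbf{Pr}(A\mid\bar\omega)\le2N\rho^{\,x/(4\alpha)-(x-1)/(2\alpha)}\le2Ne^{-(x-2)/4}\le2Ne^{-x/8}.$$

This probability is also at most $1$. Averaging over $\bar\omega$ finishes the proof. □

### 3.3 The radius of the cover

Theorem 2 gives an exponentially decreasing factor at every radius $c\alpha\nu$ with $0<c<1/2$. The constant $1/2$ cannot be increased. For absolute deviations, the analogous radius of half the permitted error appears in [1, Lemma 3].

**Theorem 4** *For every $c>1/2$ there are $\nu>0$, $0<\alpha<1$, a distribution $P$ and a countable class $\mathbf F$ of functions into $[0,1]$ such that, for every $m$, the event $B$ always occurs and $\mathcal N(c\alpha\nu,\mathbf F_{|\bar\xi})=1$.*

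Proof. Let $P$ be uniform on $[0,1]$, and let $\mathbf F$ consist of the indicators of finite unions of closed intervals with rational endpoints. Choose $0<\alpha<1-1/(2c)$ and $\nu=1/(2c\alpha)$. Then $c\alpha\nu=1/2$, and the single vector $(1/2,\dots,1/2)$ is a cover at this radius.

For every sample there are functions in $\mathbf F$ with empirical mean $1$ and true mean arbitrarily close to $0$. Since $d_\nu(1,0)=1/(1+\nu)>\alpha$, one of them witnesses $B$. □

## 4 Conclusion

The inequality $d_\nu>\alpha$ compares two means with weights $(1-\alpha)/2$ and $(1+\alpha)/2$. These weights sum to one, so they can be read as the probabilities of keeping and redrawing an example. The same two probabilities fix the base $\rho$ in Lemma 1, so the proof has no free parameter other than the radius of the cover.

Like the original, the argument uses a cover at a single scale and requires bounded, nonnegative functions. We do not claim that the exponent in Theorem 2 is optimal.

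## 5 Appendix: Measurability

Following [12, Appendix C], a class is *permissible* if it can be written as $\{f_t:t\in T\}$, where $T$ is an analytic subset of a compact metric space and $(z,t)\mapsto f_t(z)$ is jointly measurable. We use one standard fact from that source. If $g$ is jointly measurable on $\Omega\times T$, then $\sup_tg(\cdot,t)$ is measurable for the completion of every probability measure on $\Omega$. All probabilities above refer to these completions.

By Fubini's theorem, $t\mapsto\mathbf E(f_t)$ is measurable. The fact just quoted therefore applies to $B_+$, $B_-$, $A$ and $W$. Conditioning on $\bar\xi$, $\bar\zeta$ or $\bar\omega$ means integrating over the remaining independent variables.

For the covering numbers, consider

$$R(\bar z;\bar c_1,\dots,\bar c_k)=\sup_t\,\min_j\,\frac1m\sum_i|f_t(z_i)-c_{j,i}|.$$

This is measurable in $\bar z$ and continuous in the centers, which we may restrict to the compact cube $[0,1]^m$. Hence $\mathcal N(\epsilon,\mathbf F_{|\bar z})\le k$ exactly when the infimum of $R$ over rational centers in the cube is at most $\epsilon$. This is a measurable condition.

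Covers and witnessing functions are chosen only to verify inequalities at a fixed sample, so no measurable selection is needed.
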